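# A DARBOUX THEOREM IN $\mathbb R^n$: APPROXIMATE FIXED POINT THEORY FOR DISCONTINUOUS GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be differentiable at every point of an open subset of $\mathbb R^n$, with no continuity assumed of its gradient. We prove that, over any compact set and for any $\epsilon>0$, there is a bounded continuous map $G$ such that every solution $(x,p)$ of $p=G(x,p)$ lies within $\epsilon$ of the graph of $\nabla f$. The same holds for the Michel–Penot subdifferential of any locally Lipschitz function. Consequently Brouwer's theorem, the Poincaré–Miranda theorem and the continuation principle hold, up to arbitrarily small errors, for uniformly continuous equations in $x$ and $\nabla f(x)$. A planar example shows that the errors cannot be removed. Smoothing cannot replace the theorem: for $n\ge7$, Milnor's exotic spheres yield a gradient that is not approximable, in the sense of graphs, by continuous gradients.

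**Résumé.** On montre que le gradient d'une fonction partout différentiable sur $\mathbb R^n$ obéit, à une erreur arbitrairement petite près, au théorème de Brouwer. En dimension au moins sept, un tel gradient n'est pas toujours approchable, au sens des graphes, par des gradients continus.

## 1. INTRODUCTION

A derivative on an interval need not be continuous, yet by Darboux's theorem it cannot change sign without vanishing. In several variables the intermediate value theorem gives way to Brouwer's theorem and the topological degree. We ask how far these apply to the gradient of a function that is differentiable everywhere, but not continuously so.

The question is suggested by the multidirectional mean value inequalities of Clarke and Ledyaev (for later developments see [10], [12]). Those in [4] are proved by minimization, and they apply to discontinuous derivatives [4, Theorem 4.1]. The companion paper [3] uses a fixed point argument, and its conclusions concern continuous derivatives or generalized gradients. When [4, §7] takes up the problem of [3] for a merely differentiable function, a geometric hypothesis is added to bring it back to minimization.

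The obstacle is a general one. To use a fixed point theorem, one normally replaces the gradient by the convex hull of its limiting values, and then appeals to Kakutani's theorem or to Cellina's approximation theorem [1]. The resulting vector may be far from every value of the gradient.

We show that no convex hull is needed. If $f$ is differentiable on an open set $U\subset\mathbb R^n$, $K\subset U$ is compact and $\epsilon>0$, then there is a bounded continuous map $G:K\times\mathbb R^n\to\mathbb R^n$ such that

$$G(x,p)=p\quad\Longrightarrow\quad |z-x|<\epsilon\ \text{ and }\ |\nabla f(z)-p|<\epsilon\ \text{ for some }z\in U.$$

In a system of equations we may therefore replace $\nabla f(x)$ by a new unknown $p$, add the equation $p=G(x,p)$, and obtain a continuous problem. For example, let $V(x)=\Phi(x,\nabla f(x))$, where $f$ is differentiable near $[0,1]^n$ and $\Phi$ is uniformly continuous with values in $\mathbb R^n$. If each component $V_i$ is nonpositive near the face $x_i=0$ and nonnegative near the face $x_i=1$, then $\inf|V|=0$ on the cube.

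The closest earlier results concern connectedness or one variable. Malý [13] proved that a Fréchet derivative maps closed convex sets with nonempty interior onto connected sets. Csörnyei, O'Neil and Preiss [6], and Elekes, Keleti and Prokaj [8], proved that a composition of two derivatives from $[0,1]$ to itself has a fixed point. These results are exact, and ours do not contain them; we shall see that the exact fixed point theorem is false in the plane. Saint Raymond [16] treats the related question of local inversion for differentiable maps. We know of no earlier theorem of Brouwer type for general equations in a discontinuous gradient in dimension two or more.

Section 2 proves the main result (Theorem 2.1), allowing for parameters and for nonsmooth functions. Section 3 applies it to fixed points and equilibria. Section 4 gives a homological Darboux theorem and a continuation principle. Section 5 shows that the errors are unavoidable, and Section 6 shows that for $n\ge 7$ the map $G$ cannot in general be a continuous gradient.

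We write $|\cdot|$ for the Euclidean norm, on product spaces as well, and $B$ for the closed unit ball. "Differentiable" means Fréchet differentiable at every point. The graph of a map or multifunction $C$ is $\operatorname{gr}C$. A *polyhedron* is the space of a finite simplicial complex; the empty one has dimension $-1$.

## 2. THE MAIN RESULT

Let $\Omega$ be an open subset of $\mathbb R^m\times\mathbb R^n$, where $m\geq0$, and let $f:\Omega\to\mathbb R$ be continuous. We write points as $\omega=(s,x)$ and regard $s$ as a parameter. Let $C$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of $\Omega$. We call $C$ *admissible* for $f$ if, at each $(s,x)\in\Omega$,

$$f(s,z)-f(s,y)\le\max_{q\in C(s,x)}\langle q,z-y\rangle+o(|y-x|+|z-x|)\quad\text{as }y,z\to x.\tag{2.1}$$

The remainder may depend on $(s,x)$ in any way, and $C$ need not be semicontinuous or locally bounded. There are two main examples.

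(a) If each $f(s,\cdot)$ is differentiable, then $C=\{\nabla_xf\}$ is admissible.

(b) If each $f(s,\cdot)$ is locally Lipschitz, its Michel–Penot subdifferential [14] is admissible. This is the compact convex set with support function

$$d\mapsto\sup_{w}\ \limsup_{t\downarrow0}\frac{f(s,x+tw+td)-f(s,x+tw)}t .$$

To check (2.1) along sequences $y_j,z_j\to x$, put $t_j=|y_j-x|+|z_j-x|$, pass to a subsequence with $(y_j-x)/t_j\to w$ and $(z_j-y_j)/t_j\to d$, and use the Lipschitz condition. Unlike Clarke's generalized gradient, this set reduces to the gradient wherever the latter exists.

**Theorem 2.1.** *Let $C$ be admissible for a continuous function $f:\Omega\to\mathbb R$, let $K\subset\Omega$ be compact, and let $\epsilon>0$. Then there is a bounded continuous map $G:K\times\mathbb R^n\to\mathbb R^n$ such that*

$$G(\omega,p)=p\quad\Longrightarrow\quad\operatorname{dist}\big((\omega,p),\operatorname{gr}C\big)<\epsilon.$$

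Applying Brouwer's theorem to $(x,p)\mapsto(\Phi(x,p),G(x,p))$ and letting $\epsilon\to0$ gives a first consequence.

**Corollary 2.1.** *Let $f$ be differentiable on an open neighborhood $U$ of a nonempty compact convex set $Q\subset\mathbb R^n$, and let $\Phi:U\times\mathbb R^n\to Q$ be uniformly continuous. Then*

$$\inf_{z\in U}|z-\Phi(z,\nabla f(z))|=0.$$

Here is the idea of the proof. If $(x,p)$ is far from the graph of $\nabla f$, the mean value inequality of [4] gives a short vector $W$ with

$$f(x+W)-f(x)<\langle p,W\rangle.$$

Such a vector is nonzero, and it can play the part of $p-\nabla f(x)$. If $W$ depends continuously on $(x,p)$, then $G=p-W$ is essentially the map we want. (Testing $p$ by the topological behavior of $f-\langle p,\cdot\rangle$ is also the idea behind the subdifferential of [17].) The work lies in making $W$ continuous, for which we need some terminology.

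A *family* is a continuous map $(s,x,h):P\to\Omega\times\mathbb R$, defined on a polyhedron, such that $f(s(a),x(a))<h(a)$ for all $a\in P$. Its *dimension* is that of $P$, and the points $(s(a),x(a))$ are its *positions*. Let $\tau:P\to[0,\infty)$ be continuous. A *$\sigma$-descent of duration $\tau$* is a continuous map $X$ from $\{(a,t):0\le t\le\tau(a)\}$ to $\mathbb R^n$ which is $1$-Lipschitz in $t$ and satisfies

$$X(a,0)=x(a),\qquad (s(a),X(a,t))\in\Omega,\qquad f(s(a),X(a,t))<h(a)-\sigma t.$$

Its *end* is the family $(s,X(\cdot,\tau),h-\sigma\tau)$.

Descents can be concatenated, and they can be stopped at any smaller continuous duration. If $\tau$ vanishes outside a subpolyhedron, a descent over that subpolyhedron extends to $P$ by leaving the other points at rest.

**Proposition 2.1.** *Let $C$ be admissible for $f$, with $\operatorname{dist}(0,C(\omega))\ge\beta>0$ on $\Omega$, and let $0<\sigma<\beta$. A family has a $\sigma$-descent of duration $\tau$ whenever*

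$$\{s(a)\}\times(x(a)+\tau(a)B)\subset\Omega\quad\text{for all }a\in P.\tag{2.2}$$

*Proof.* We use induction on the dimension, treating all $\sigma\in(0,\beta)$ together. There is nothing to prove in dimension $-1$. Let $k\ge0$, assume the result in dimensions less than $k$, and fix $\sigma$.

Call a point of $\Omega$ *good* if there are a neighborhood $N$ of it and a constant $t_0>0$ such that every family of dimension at most $k$ with positions in $N$ has a $\sigma$-descent of duration $t_0$. The good points form an open set. The next two lemmas complete the induction. The first is a gluing argument of the kind used in the theory of the weak slope [5].

**Lemma 1.** *If a family has dimension at most $k$ and the balls in (2.2) consist of good points, then it has a $\sigma$-descent of duration $\tau$.*

The union $T$ of these balls is compact. Hence there is $r>0$ such that any family of dimension at most $k$ whose positions lie within $2r$ of a single point of $T$ has a $\sigma$-descent of duration $r$.

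Triangulate $P$ so that the positions over each closed vertex star $P_i$ form a set of diameter at most $r$. Let $\lambda_i$ be the barycentric coordinates, and put $\theta_i=\min\{1,(k+1)\lambda_i\}$. Then $\theta_i$ vanishes outside $P_i$, and $\max_i\theta_i=1$. Define

$$\tau_0=0,\qquad\tau_i=\min\Big\{\tau,\ r\max_{j\le i}\theta_j\Big\}.$$

Suppose a descent of duration $\tau_{i-1}$ has been constructed. Over $P_i$, the positions of its end lie within $2r$ of a point of $T$. The function $\tau_i-\tau_{i-1}$ is at most $r$ and vanishes outside $P_i$, so the descent can be prolonged to duration $\tau_i$.

We thus reach duration $\min\{\tau,r\}$. The balls corresponding to the new positions and the remaining duration still lie in $T$, so we may repeat the construction with the same $r$. Finitely many repetitions prove Lemma 1.

**Lemma 2.** *Every point of $\Omega$ is good.*

Suppose the set $Z$ of points that are not good is nonempty. It is closed in $\Omega$, and is therefore a Baire space. Choose $\sigma'\in(\sigma,\beta)$, put $\kappa=(\sigma'-\sigma)/4$, and let $(d_j)$ be a dense sequence in $B\subset\mathbb R^n$. Let $Z_{ij}$ consist of those $(s,x)\in Z$, at distance at least $6/i$ from the complement of $\Omega$, for which

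$$f(s,y+td_j)-f(s,y)\le-\sigma't+\kappa\rho\tag{2.3}$$

whenever $0<\rho\le1/i$, $|y-x|\le4\rho$ and $0\le t\le\rho$.

These sets are closed in $Z$, since $f$ is continuous. They cover $Z$: at each point, separation gives a $d_j$ with $\max_{q\in C(s,x)}\langle q,d_j\rangle<-\sigma'$, and then (2.1) gives (2.3) for large $i$. By Baire's theorem there are $i,j$, a point $\omega_0\in Z$ and $r\in(0,1/i]$ such that the closed ball $N_0$ of radius $10r$ about $\omega_0$ lies in $\Omega$ and $Z\cap N_0\subset Z_{ij}$. (Baire's theorem is applied to an exceptional set in a similar way in [13], [16].) Write $d=d_j$.

Take any family of dimension at most $k$ with positions within $r$ of $\omega_0$. We shall construct a $\sigma$-descent of duration $r$, contradicting $\omega_0\in Z$. Choose $\rho=r/\ell$, with $\ell$ a positive integer, so small that

$$f(s(a),x(a))<h(a)-2\kappa\rho\quad\text{for all }a\in P.\tag{2.4}$$

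Choose $\alpha\in(0,\rho]$ so that $|f(s,y)-f(s',y)|\le\kappa\rho/2$ whenever both points lie in $N_0$ and $|s-s'|\le4\alpha$. Set

$$\Delta(s,y)=\inf_{(s',x')\in Z}\ \max\Big\{|y-x'|,\ \frac\rho\alpha|s-s'|\Big\}.$$

This function is continuous, is $1$-Lipschitz in $y$, and vanishes on $Z$.

Suppose $(s,y)$ is within $2r$ of $\omega_0$ and $\Delta(s,y)<4\rho$. Then some $(s',x')\in Z\cap N_0$ satisfies $|y-x'|<4\rho$ and $|s-s'|<4\alpha$. Applying (2.3) there and replacing $s'$ by $s$, we obtain

$$f(s,y+td)-f(s,y)\le-\sigma't+2\kappa\rho\qquad(0\le t\le\rho).\tag{2.5}$$

It now suffices to prove the following claim and apply it $\ell$ times.

*Claim. A family of dimension at most $k$ which satisfies (2.4) and has positions within $2r-\rho$ of $\omega_0$ has a $\sigma$-descent of duration $\rho$ whose end again satisfies (2.4).*

Put $g=h-2\kappa\rho$, and abbreviate $\Delta(s(a),x(a))$ to $\Delta(a)$. Triangulate $P$ so that $\Delta$ oscillates by less than $\rho$ on each simplex. Let $P_0$ be the union of the maximal simplices that contain a point with $\Delta\le2\rho$, and let $P_1$ be the union of the other maximal simplices. Then

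$$\Delta<3\rho\ \text{ on }P_0,\qquad\Delta>2\rho\ \text{ on }P_1,$$

and $L=P_0\cap P_1$ has dimension less than $k$. We move in three stages. The first gains enough height near $L$ to pay for the error term in (2.5).

*Stage 1.* By the induction hypothesis, the restriction of $(s,x,g)$ to $L$ has a $\sigma'$-descent $X_L$ of duration $\rho/2$. Let $\nu$ retract a neighborhood of $L$ in $P$ onto $L$, and put

$$X(a,t)=x(a)+X_L(\nu(a),t)-x(\nu(a)).$$

By compactness, $L$ has an open neighborhood $O$ on which $\Delta<3\rho$ and

$$f(s(a),X(a,t))<g(a)-\sigma't\qquad(0\le t\le\rho/2).$$

Choose a continuous $t_1:P\to[0,\rho/2]$, supported in $O$ and equal to $\rho/2$ on an open neighborhood $O'$ of $L$. Each point follows $X$ for the time $t_1(a)$. If $L$ is empty, take $O=O'=\varnothing$.

*Stage 2.* The set $P_0\cup O'=(P\setminus P_1)\cup O'$ is open. Choose a continuous $\chi:P\to[0,1]$ which equals $1$ on $P_0$ and vanishes outside $P_0\cup O'$. Prolong $X$ with constant velocity $d$ for the time $t_2=\chi\cdot(\rho-t_1)$.

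If $t_2(a)>0$, this motion starts at a position where $\Delta<4\rho$. By (2.5), throughout this stage

$$f(s(a),X(a,t))<g(a)-\sigma't+2\kappa\rho\le h(a)-\sigma t.$$

For such $a$ we also have $t_1+t_2\ge\rho/2$, because $t_1=\rho/2$ on $O'$ and $t_1+t_2=\rho$ on $P_0$. Since $(\sigma'-\sigma)\rho/2=2\kappa\rho$, it follows that

$$f(s(a),X(a,t_1+t_2))<g(a)-\sigma(t_1+t_2).\tag{2.6}$$

If $t_2(a)=0$, then (2.6) holds by Stage 1. So (2.6) holds on all of $P$.

*Stage 3.* The remaining time $t_3=\rho-t_1-t_2$ vanishes outside $P_1$. For $a\in P_1$, the ball of radius $t_3(a)$ about the current position lies in $\{s(a)\}\times(x(a)+\rho B)$. There $\Delta>\rho$, so all its points are good. Apply Lemma 1 over $P_1$ to the family given by (2.6), with duration $t_3$.

The three stages form a $\sigma$-descent of $(s,x,h)$ of duration $\rho$, at whose end $f<g-\sigma\rho$. This proves the claim, Lemma 2 and the proposition. $\square$

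*Proof of Theorem 2.1.* We may assume that $K_\epsilon=K+\epsilon B$ lies in $\Omega$. Put $\delta=\epsilon/4$ and $\eta=\delta^2/4$, and let $D(\omega,p)$ be the distance from $(\omega,p)$ to $\operatorname{gr}C$. Let $M$ be the oscillation of $f$ on $K_\epsilon$. Choose $\lambda_0>0$ so that $f$ varies by at most $\eta$ between points of $K_\epsilon$ at distance at most $\lambda_0$, and fix $R>M/\lambda_0$.

On the open set $\Omega'=\{(\omega,p)\in\Omega\times\mathbb R^n:D(\omega,p)>\delta\}$ consider

$$F(s,x,p)=f(s,x)-\langle p,x\rangle,$$

with $(s,p)$ as the parameter. The multifunction $C(s,x)-p$ is admissible for $F$, and its values are at distance more than $\delta$ from the origin. The compact set

$$A=\{(\omega,p)\in K\times RB:D(\omega,p)\ge3\delta\}$$

lies in a polyhedron $P$, a finite union of small grid cubes, whose points are at distance less than $\delta$ from $A$.

Apply Proposition 2.1 to the inclusion of $P$ in $\Omega'$, with $h=F+\eta$, $\sigma=\delta/2$ and $\tau=\delta$. The total displacement is a continuous map $W:A\to\delta B$ satisfying

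$$f(s,x+W)-f(s,x)<\langle p,W\rangle-\eta.\tag{2.7}$$

In particular, $W$ never vanishes. Moreover, when $|p|=R$, the vector $W$ is not a nonpositive multiple of $p$. For if $W=-\lambda p/R$ with $\lambda\ge0$, then (2.7) gives

$$f(s,x)-f(s,x+W)>\eta+\lambda R.$$

This forces $\lambda>\lambda_0$, and then $M>\lambda_0R$, contrary to the choice of $R$.

Let $\theta$ be a continuous function of $D$, with values in $[0,1]$, equal to $0$ for $D\le3\delta$ and to $1$ for $D\ge4\delta$. Then

$$V=\theta W+(1-\theta)p$$

is continuous on $K\times RB$, where $\theta W$ is taken to be zero outside $A$. It vanishes only where $D<\epsilon$, and for $|p|=R$ it is never a nonpositive multiple of $p$.

Finally, let $\pi$ be the projection onto $RB$, and set

$$G(\omega,p)=\pi(p)-V(\omega,\pi(p)).$$

This map is bounded and continuous. If $G(\omega,p)=p$, then $V(\omega,\pi(p))=\pi(p)-p$. For $|p|>R$ the right side is a negative multiple of $\pi(p)$, which is impossible. Hence $|p|\le R$ and $V(\omega,p)=0$, so that $D(\omega,p)<\epsilon$. $\square$

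## 3. FIXED POINTS AND EQUILIBRIA

Each gradient is replaced by an equation of its own, so any finite number can be treated together.

**Theorem 3.1.** *For $i=1,\dots,k$, let $C_i$ be admissible for a continuous function on an open set $\Omega_i\subset\mathbb R^{m_i}\times\mathbb R^{n_i}$. Let $Q$ be a nonempty compact convex subset of a Euclidean space, and let*

$$\omega_i:Q\to\Omega_i,\qquad\Phi:Q\times\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}\to Q$$

*be continuous. Then for every $\epsilon>0$ there are $y\in Q$ and vectors $p_i$ such that*

$$y=\Phi(y,p_1,\dots,p_k),\qquad\operatorname{dist}\big((\omega_i(y),p_i),\operatorname{gr}C_i\big)<\epsilon\quad\text{for all }i.$$

*Proof.* Let $G_i$ be given by Theorem 2.1 for the compact set $\omega_i(Q)$. The continuous map

$$(y,p_1,\dots,p_k)\mapsto\big(\Phi(y,p_1,\dots,p_k),\,G_1(\omega_1(y),p_1),\dots,G_k(\omega_k(y),p_k)\big)$$

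sends the product of $Q$ with sufficiently large closed balls into itself. Any fixed point has the required properties. $\square$

The following is a counterpart, in any dimension, of the fixed point theorem of [6], [8].

**Corollary 3.1.** *Let $Q$ be a nonempty compact convex subset of a real Hilbert space $H$. Let $f_1,\dots,f_k$ be differentiable on an open set $U\supset Q$, with $\nabla f_i(U)\subset Q$. Then for every $\epsilon>0$ there are $x_1,\dots,x_k\in U$ such that, with $x_{k+1}=x_1$,*

$$|\nabla f_i(x_i)-x_{i+1}|<\epsilon\qquad(i=1,\dots,k).$$

*Proof.* Put $\delta=\epsilon/3$. Let $Q_0$ be the convex hull of a finite $\delta$-net in $Q$, and let $E$ be its linear span. Denote the projections onto $Q_0$ and $E$ by $\pi$ and $\pi_E$, so that $\pi\circ\pi_E=\pi$. The restriction of $f_i$ to $U\cap E$ has gradient $\pi_E\nabla f_i$.

Theorem 3.1, applied on $Q_0^k$, gives $y_i\in Q_0$, $p_i\in E$ and $x_i\in U\cap E$ with

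$$y_{i+1}=\pi(p_i),\qquad|x_i-y_i|<\delta,\qquad|p_i-\pi_E\nabla f_i(x_i)|<\delta.$$

Since $\pi$ is nonexpansive and moves points of $Q$ by at most $\delta$, we have $|y_{i+1}-\nabla f_i(x_i)|<2\delta$. $\square$

The parameters in Theorem 2.1 allow us to treat games in which each cost is differentiable only in its own player's variable.

**Corollary 3.2.** *Let $Q=Q_1\times\dots\times Q_k$, where each $Q_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex. Near $Q$, let $f_i$ be continuous, and differentiable in the $i$th block of variables with partial gradient $\nabla_if_i$. Then for every $\epsilon>0$ there are $y\in Q$ and points $z^1,\dots,z^k$ within $\epsilon$ of $y$ such that*

$$\langle\nabla_if_i(z^i),w-y_i\rangle\ge-\epsilon|w-y_i|\quad\text{for all }w\in Q_i\text{ and all }i.$$

*Proof.* In Theorem 3.1, let the $i$th block of $\Phi$ be the projection of $y_i-p_i$ onto $Q_i$. At a fixed point, $\langle p_i,w-y_i\rangle\ge0$ for all $w\in Q_i$. $\square$

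## 4. THE DARBOUX PROPERTY AND THE DEGREE

The theorems of Darboux and Malý say that the discontinuities of a gradient cannot open a gap in its range. The next result says that they cannot open a homological hole of positive size in any degree. We use reduced homology with integer coefficients.

**Theorem 4.1.** *Let $f$ be differentiable on an open set $U\subset\mathbb R^n$, and let $\gamma$ map the closed unit ball of $\mathbb R^k$ continuously into $U$. Suppose that the map $\nabla f:U\to\mathbb R^n$ is continuous at each point of $\gamma(S^{k-1})$. Then, for every $\epsilon>0$, the cycle*

$$b\mapsto\big(\gamma(b),\nabla f(\gamma(b))\big),\qquad b\in S^{k-1},$$

*bounds in the open $\epsilon$-neighborhood $N$ of $\operatorname{gr}\nabla f$. In particular, its second component bounds in the $\epsilon$-neighborhood of $\nabla f(U)$.*

*Proof.* Put $c(b)=\nabla f(\gamma(b))$ for $|b|=1$. Apply Theorem 2.1 on the image of $\gamma$, with an error smaller than $\epsilon$. By the continuity hypothesis and compactness, we can make this error so small that all fixed points of $G(\gamma(b),\cdot)$ are at distance less than $\epsilon$ from $c(b)$.

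For $|a|\le1$ put $\hat G(a,p)=G(\gamma(a),p)$. For $|a|\ge1$ write $b=a/|a|$ and $t=2-|a|$, set $\gamma(a)=\gamma(b)$, and define

$$\hat G(a,p)=\begin{cases}c(b)+t\Big[G\Big(\gamma(b),\,c(b)+\dfrac{p-c(b)}t\Big)-c(b)\Big],&t>0,\\[2mm] c(b),&t\le0.\end{cases}$$

Because $G$ is bounded, $\hat G$ is bounded and continuous. The rescaling moves fixed points towards $c(b)$, so $\hat G(a,p)=p$ always implies $(\gamma(a),p)\in N$.

Mollify $\hat G$ and add a small constant vector. By Sard's theorem we obtain a smooth map $\tilde G$ such that $0$ is a regular value of $p-\tilde G(a,p)$. If the approximation is close enough, $\tilde G$ is independent of $p$ when $|a|=3$, and by compactness its fixed points with $|a|\le3$ still satisfy $(\gamma(a),p)\in N$.

These fixed points form a compact oriented $k$-manifold. Its boundary is the graph, over the sphere $|a|=3$, of a map as close as we please to $c(a/3)$. Mapping this manifold into $N$ by $(a,p)\mapsto(\gamma(a),p)$ proves the theorem. $\square$

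In the next theorem the functions vary continuously with $s$, but their gradients need not.

**Theorem 4.2.** *Let $D$ be a bounded open subset of $\mathbb R^n$ and $U$ an open neighborhood of $\overline D$. Let $f:[0,1]\times U\to\mathbb R$ be continuous, with each $f_s=f(s,\cdot)$ differentiable and $f_0$ of class $C^1$. Let $\Phi:[0,1]\times U\times\mathbb R^n\to\mathbb R^n$ be uniformly continuous, and set*

$$V_s(x)=\Phi(s,x,\nabla f_s(x)).$$

*Suppose that $|V_s(x)|\ge c>0$ for all $s$ and all $x$ in a fixed neighborhood of $\partial D$. If $\deg(V_0,D,0)\ne0$, then $\inf_D|V_1|=0$.*

*Proof.* Extend $f$ and $\Phi$ so that they are independent of $s$ for $s\le0$ and for $s\ge1$. Let $\mu$ be a modulus of continuity of $\Phi$. Take $G$ from Theorem 2.1 for $K=[-1,2]\times\overline D$ and a small $\epsilon<1$. Consider

$$\Psi_s(x,p)=\big(\Phi(s,x,p),\ p-G(s,x,p)\big)$$

on $D\times\{|p|<R\}$, where $R>\sup|G|$.

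A zero $(x,p)$ of $\Psi_s$ yields a point $(s',z)$ within $\epsilon$ of $(s,x)$ such that $|V_{s'}(z)|\le\mu(\epsilon)$. For small $\epsilon$ there are therefore no zeros on the boundary, and the degree of $\Psi_s$ does not depend on $s$.

Since $V_0$ is continuous, for small $\epsilon$ the equation $p=G(-1,x,p)$ implies $|\Phi(-1,x,p)-V_0(x)|<c$. Without creating boundary zeros, we can thus deform the first component of $\Psi_{-1}$ linearly to $V_0(x)$, and then deform $G$ linearly to $0$. The common degree is consequently $\deg(V_0,D,0)$.

It follows that $\Psi_2$ has a zero, so $|V_1(z)|\le\mu(\epsilon)$ at some $z$ within $\epsilon$ of $D$. For small $\epsilon$ the boundary hypothesis forces $z\in D$. Now let $\epsilon\to0$. $\square$

**Corollary 4.1.** *Let $f$ be differentiable on an open set $U\supset[0,1]^n$, let $\Phi:U\times\mathbb R^n\to\mathbb R^n$ be uniformly continuous, and put $V(x)=\Phi(x,\nabla f(x))$. Suppose that, for each $i$, $V_i\le0$ near the face $x_i=0$ and $V_i\ge0$ near the face $x_i=1$. Then $\inf|V|=0$ on the cube.*

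*Proof.* Dividing by $\max\{1,|\Phi|\}$, we may assume that $\Phi$ is bounded. Let $e$ be the center of the cube and let $\delta>0$. Apply Theorem 4.2 on the open cube to

$$\min\{1,2s\}\,f(x)\qquad\text{and}\qquad\max\{0,2s-1\}\,\Phi(x,p)+\delta(x-e).$$

Here $V_s=\max\{0,2s-1\}V+\delta(x-e)$, so $|V_s|\ge\delta/4$ near the boundary, and the initial degree is $1$. We obtain $\inf|V|\le\delta\sqrt n$, and $\delta$ is arbitrary. $\square$

## 5. THE ERRORS CANNOT BE REMOVED

Elekes [7] studied the branching of level sets of differentiable functions with nonvanishing gradient. The same phenomenon destroys exact fixed points.

**Example 5.1.** Let $\theta:\mathbb R\to[-1,1]$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth and compactly supported, equal to $1$ near the origin, with $|\partial_x\chi|<1$. Define

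$$u(x,y)=\chi(x,y)\,y\,\theta\big(x/\sqrt{|y|}\big)\quad(y\ne0),\qquad u(x,0)=0.$$

Away from the origin, $u$ is smooth and has bounded gradient. Near the origin $|u-y|\le2x^2$, so $u$ is differentiable there too, with gradient $(0,1)$.

The function $u+xy$ has no critical point. For $y\ne0$,

$$\partial_x(u+xy)=y\big(1+\theta\,\partial_x\chi+\chi\,\theta'/\sqrt{|y|}\big)\ne0.$$

For $y=0$, with the convention $\operatorname{sgn}0=1$,

$$\partial_y(u+xy)=x+\chi(x,0)\operatorname{sgn}x,$$

which is bounded away from zero.

Let $v$ be smooth and compactly supported, and equal to $-xy$ on an open disc containing the range of $\nabla u$. A fixed point of $\nabla v\circ\nabla u$ would be a critical point of $u+xy$, so there is none. Both gradients map the plane into a compact disc. Thus the infimum in Corollary 2.1 need not be attained, Corollary 3.1 need not have an exact solution, and the theorem of [6], [8] fails in the plane.

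Nor can the errors in Corollary 3.1 all be moved to the last step. Let $w$ be smooth and compactly supported, and equal to $x^2/2$ on an open disc containing the compact range of $\nabla v$. On that disc,

$$\nabla v\circ\nabla u\circ\nabla w\,(x,y)=\big(-\chi(x,0)\operatorname{sgn}x,\ 0\big).$$

This composition therefore moves every point of the plane by at least a fixed positive distance.

**Example 5.2.** Different functions must be allowed different evaluation points. The familiar curve $F(t)=t^2(\cos(1/t),\sin(1/t))$, extended by zero for $t\le0$, is differentiable. Yet $|F'|=0$ for $t\le0$ and $|F'|\ge1$ for $t>0$. Hence $|F'|-1/2$ changes sign without approaching zero.

## 6. GRADIENTS THAT CANNOT BE SMOOTHED

One might hope to prove Theorem 2.1 with $G(x,p)=\nabla g(x)$ for a $C^1$ approximation $g$ of $f$. This is impossible in general.

**Theorem 6.1.** *For every $n\ge7$ there are a locally Lipschitz differentiable function $f$ on $\mathbb R^n$ and $\epsilon>0$ such that no $C^1$ function $g$ defined near $B$ satisfies*

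$$\operatorname{dist}\big((x,\nabla g(x)),\operatorname{gr}\nabla f\big)<\epsilon\quad\text{for all }x\in B.\tag{6.1}$$

We use the following result.

**Theorem** (Milnor [15]). *There is an orientation-preserving diffeomorphism of $S^6$ that is not smoothly isotopic to the identity.*

By the disc theorem [11, Chapter 8], this diffeomorphism may be taken to be the identity near a point. Hence some compactly supported diffeomorphism of $\mathbb R^6$ cannot be joined to the identity by a compactly supported smooth isotopy. We call such diffeomorphisms *exotic*. The argument below combines Gromoll's filtration [9], Cerf's correspondence between diffeomorphisms and functions without critical points [2], and a rescaled Alexander trick.

*Proof of Theorem 6.1.* It suffices to treat $n=7$. For larger $n$, take $f$ independent of the extra variables and restrict $g$ to $\mathbb R^7$.

Let $a$ be the least nonnegative integer for which some exotic diffeomorphism $\varphi$ satisfies $\varphi_i(z)=z_i$ for all $i>a$. Then $1\le a\le6$. After conjugating by a dilation, we may assume that $\varphi$ is supported in the open unit ball. Write $\varphi_a(z)=z_a+u(z)$, and let $\nabla'$ denote the gradient in $z_1,\dots,z_a$. The matrix $(\partial\varphi_i/\partial z_j)_{i,j\le a}$ is invertible everywhere and is the identity outside a compact set. Thus $|\nabla'\varphi_a|\ge c$ for some $c\in(0,1]$.

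Define $f$ on $\mathbb R^6\times\mathbb R$ by

$$f(z,t)=\begin{cases}z_a+t^2u(z/t^2),&t>0,\\ z_a,&t\le0.\end{cases}$$

This function is smooth away from the origin, and its gradient is bounded on bounded sets. Since $|f-z_a|\le t^2\sup|u|$, it is differentiable at the origin as well. At every point,

$$|\nabla'f|\ge c.\tag{6.2}$$

We claim that *if $g\in C^1(\mathbb R^7)$ agrees with $f$ outside a compact subset of the open unit ball, then $\nabla'g$ vanishes somewhere.*

Suppose not. After a small $C^1$ perturbation inside the ball, we may assume that $g$ is smooth. Put $g_t=g(\cdot,t)$ for $-1\le t\le1$. Then $g_{-1}=z_a$, $g_1=\varphi_a$, and $g_t=z_a$ for $|z|\ge1$. The time-dependent vector field

$$-\,\partial_tg_t\,\frac{(\nabla'g_t,0)}{|\nabla'g_t|^2}$$

on $\mathbb R^6$ is smooth and compactly supported. Its flow $\psi_t$, with $\psi_{-1}$ the identity, preserves the coordinates $z_i$ for $i>a$ and satisfies $g_t\circ\psi_t=z_a$. Hence $\varphi\circ\psi_1$ preserves all coordinates $z_i$ with $i\ge a$. It is isotopic to $\varphi$, and so is exotic. This contradicts the minimality of $a$ and proves the claim.

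Now suppose that (6.1) can be satisfied for arbitrarily small $\epsilon$. For $\epsilon<c$, (6.2) shows that $\nabla'g\ne0$ on $B$. On the shell $1/2\le|(z,t)|\le1$, near which $f$ is smooth, $\nabla g-\nabla f$ tends uniformly to zero with $\epsilon$. After adding a constant to $g$, the same is true of $g-f$.

Fix a smooth cutoff $\lambda$ equal to $1$ on $\frac23B$ and supported in $\frac34B$. For small $\epsilon$, the $C^1$ function $\lambda g+(1-\lambda)f$ has no zero of its $\nabla'$-gradient, and it agrees with $f$ outside $\frac34B$. This contradicts the claim. $\square$

**Remark 6.1.** The claim is an existence theorem that holds for $C^1$ functions and, by (6.2), fails even approximately for differentiable ones. So the conclusions of Sections 3 and 4 do not come from any general principle transferring results from continuous gradients to arbitrary ones.

**Remark 6.2.** We do not know whether Theorem 6.1 holds for some $n$ between $2$ and $6$. Nor do we know whether the map $G$ of Theorem 2.1 can always be chosen independent of $p$, when it is not required to be a gradient.

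## REFERENCES

1. A. Cellina, *Approximation of set valued functions and fixed point theorems*, Ann. Mat. Pura Appl. (4) **82** (1969), 17–24.

2. J. Cerf, *La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie*, Publ. Math. IHÉS **39** (1970), 5–173.

3. F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities*, Proc. Amer. Math. Soc. **122** (1994), 1075–1083.

4. F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. **344** (1994), 307–324.

5. J.-N. Corvellec, M. Degiovanni and M. Marzocchi, *Deformation properties for continuous functionals and critical point theory*, Topol. Methods Nonlinear Anal. **1** (1993), 151–171.

6. M. Csörnyei, T. C. O'Neil and D. Preiss, *The composition of two derivatives has a fixed point*, Real Anal. Exchange **26** (2000/01), 749–760.

7. M. Elekes, *Level sets of differentiable functions of two variables with non-vanishing gradient*, J. Math. Anal. Appl. **270** (2002), 369–382.

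8. M. Elekes, T. Keleti and V. Prokaj, *The composition of derivatives has a fixed point*, Real Anal. Exchange **27** (2001/02), 131–140.

9. D. Gromoll, *Differenzierbare Strukturen und Metriken positiver Krümmung auf Sphären*, Math. Ann. **164** (1966), 353–371.

10. M. Hamamdjiev and M. Ivanov, *New multidirectional mean value inequality*, arXiv:1701.01478.

11. M. W. Hirsch, *Differential topology*, Graduate Texts in Math., vol. 33, Springer, New York, 1976.

12. Yu. S. Ledyaev and Q. J. Zhu, *Multidirectional mean value inequalities and weak monotonicity*, J. London Math. Soc. (2) **71** (2005), 187–202.

13. J. Malý, *The Darboux property for gradients*, Real Anal. Exchange **22** (1996/97), 167–173.

14. P. Michel and J.-P. Penot, *Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes*, C. R. Acad. Sci. Paris Sér. I Math. **298** (1984), 269–272.

15. J. Milnor, *On manifolds homeomorphic to the 7-sphere*, Ann. of Math. (2) **64** (1956), 399–405.

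16. J. Saint Raymond, *Local inversion for differentiable functions and the Darboux property*, Mathematika **49** (2002), 141–158.

17. N. Vichery, *Homological differential calculus*, arXiv:1310.4845.
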